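# $\mathrm C_N$-Steerable Kernels on the Pixel Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Steerable CNNs are derived on the continuous plane but run on pixels, where rotations other than quarter turns hold only approximately. We ask how good this approximation can be for the groups $\mathrm C_N$ and $\mathrm D_N$, with $N\notin\{1,2,4\}$ and a mirror along a grid axis. A kernel has *order* $d$ if it is exactly equivariant on polynomial images of degree at most $d$. Equivalently, its equivariance error on smooth images is $O(h^{d+1})$ in the pixel size $h$. Central differences guarantee order $s-1$ for $s\times s$ kernels, $s$ odd.

We show that the optimal order for $\mathrm C_8$ and $\mathrm D_8$ is $(2+o(1))s$ as $s\to\infty$. Every fixed steerable differential operator has a discretization of this order. Beyond it, every equivariant network with an $s\times s$ field of view, linear or not, depends on these images through its central pixel alone. With $M=\operatorname{lcm}(N,4)/2$, the factor $2$ becomes $\sqrt M/(\sqrt M-1)$ whenever $M$ is a square. For the other $N$ we bound the factor from both sides, and both bounds are $1+(1+o(1))/\sqrt M$ as $N\to\infty$. If all moments up to degree $\nu s$ are prescribed, for fixed $0<\nu<1$, both bounds become $1+(1+o(1))\sqrt{(1-\nu^2)/M}$.

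## 1 Introduction

Steerable CNNs [1] obtain their equivariance from a linear constraint on the convolution kernels. Weiler and Cesa [2] solved this constraint for $\mathrm O(2)$ and its subgroups, for arbitrary field types. In their benchmarks the finite groups $\mathrm C_N$ and $\mathrm D_N$ performed best, and the gains leveled off at eight to twelve orientations. Their solutions live on the continuous plane. They are implemented by sampling on an $s\times s$ grid and dropping high frequencies to limit aliasing. Only subgroups of $\mathrm D_4$ survive this step exactly.

Later work has estimated the resulting error. Shen et al. [3] proved a bound of quadratic order for their $5\times5$ finite difference kernels, and Jenner and Weiler [4] compared several discretizations of steerable differential operators. Such bounds deduce equivariance from accuracy: the pixel kernel is close to a continuous operator, which is equivariant. In general this argument stops at polynomial images of degree $s-1$. The lattice Boltzmann literature [5, 6, 7] instead chooses weights whose error is itself isotropic, and computes them order by order for the full rotation group. To our knowledge, the best possible order for the finite groups used in steerable CNNs has not been studied.

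In this work we impose the kernel constraint directly on the grid and determine how far it can be satisfied. For every $N$, equivariance can outlast accuracy by a constant factor. We find this factor exactly for $N=8,32,72,\dots$, and we find its excess over $1$ to leading order for large $N$. The constructions cover all field types. The impossibility results cover all architectures with the given field of view. We further quantify the trade-off between accuracy and equivariance, and count the solutions in the range of our construction.

The problem reduces to the ranks of maps defined by $M$ polynomials of degree $s$. For *generic* polynomials these ranks are known from Anick's proof of Fröberg's conjecture in three variables [8, 9]. The polynomials of the pixel grid are not generic, and their arithmetic matters. We reduce them modulo a large prime, where they behave like powers of linear forms. From there we use the duality of Emsalem and Iarrobino [10] between such powers and multiple points, and Nagata's device of placing the points on a curve [11], developed further by Harbourne [12]. Configurations of torsion points like ours appear in work of Cutkosky and Kurano [13]. We prove the versions that we need.

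## 2 Steerable kernels on the pixel grid

Sections 2.1 and 2.2 formulate the kernel constraint on the grid and reduce it to a problem that does not depend on the field types. The remaining subsections give the optimal order (2.3), its trade-off with accuracy (2.4) and the number of solutions (2.5). The derivations are in the Appendix.

### 2.1 The kernel constraint of order $d$

Let $s=2R+1\ge3$ and $\Gamma=\{-R,\dots,R\}^2$. Throughout, $G$ is $\mathrm C_N$, or $\mathrm D_N$ with one mirror along a grid axis, and $N\notin\{1,2,4\}$. The group moves the two grid axes to

$$M=\tfrac12\operatorname{lcm}(N,4)$$

equally spaced lines. The number $M$ is even and at least $4$.

A feature field of type $\rho$ transforms as $(g\cdot f)(x)=\rho(g)f(g^{-1}x)$. A *pixel kernel* is a map $k:\Gamma\to\mathbb R^{c_{\rm out}\times c_{\rm in}}$. At pixel size $h$ it acts by $(k\star_h f)(x)=\sum_{y\in\Gamma}k(y)f(x+hy)$.

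Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ on the plane, with $\mathcal P_d=0$ for $d<0$. The *moments* of $k$ are $k[u]=\sum_{y\in\Gamma}k(y)u(y)$. We call $k$ *steerable to order $d$* if

$$k[u\circ g^{-1}]=\rho_{\rm out}(g)\,k[u]\,\rho_{\rm in}(g)^{-1}\qquad\forall g\in G,\ u\in\mathcal P_d. \tag{1}$$

This is the constraint of [2], tested against polynomials. By Taylor's theorem it holds if and only if, for every smooth field $f$,

$$\big(k\star_h(g\cdot f)\big)(gx)-\rho_{\rm out}(g)\,(k\star_hf)(x)=O(h^{d+1}).$$

The definition extends to deep networks. A *network with field of view $s\times s$* is any function $F:(\mathbb R^{c_{\rm in}})^\Gamma\to\mathbb R^{c_{\rm out}}$, not necessarily continuous. It is *equivariant to order $d$* if $F((g\cdot f)|_\Gamma)=\rho_{\rm out}(g)F(f|_\Gamma)$ for all $g\in G$ and all polynomial fields $f$ of degree at most $d$.

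### 2.2 Reduction to the alias space

Put

$$P(\tau)=\prod_{i=-R}^{R}(\tau-i),\qquad \ell_j(x)=x_1\cos\tfrac{\pi j}{M}+x_2\sin\tfrac{\pi j}{M}.$$

The image $P(\ell_j)$ is invisible to one of the rotated grids. We collect such images in the *alias space*

$$I_d=\sum_{j=0}^{M-1}\mathcal P_{d-s}\,P(\ell_j)\ \subset\ \mathcal P_d .$$

Appendix A shows that a solution of (1) on $\mathcal P_d$ comes from a pixel kernel exactly when it vanishes on $I_d$, and that no network equivariant to order $d$ can respond to $I_d$. This leads to two thresholds. For $1\le n<s$ let

$$E_n(s)=\sup\{d: I_d\cap\mathcal P_n=0\},\qquad E^*(s)=\sup\big\{d: I_d\ne\{u\in\mathcal P_d:u(0)=0\}\big\}.$$

They satisfy $s-1\le E_n(s)\le E^*(s)$ and have the following meaning.

- **For $n\le d\le E_n(s)$, every operator can be discretized.** Take any compactly supported steerable kernel or steerable differential operator, between any field types. Some pixel kernel agrees with it on $\mathcal P_n$ and is steerable to order $d$.
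- **For $d>E^*(s)$, only the central pixel is left.** Any network that is equivariant to order $d$ is a function of $f(0)$ on polynomial fields of degree at most $d$.

Both statements fail as soon as $d$ crosses the respective threshold.

### 2.3 The optimal order for $\mathrm C_N$ and $\mathrm D_N$

Call an integer $1<e<M$ *admissible* if $e^2=M$, or $2e=M$, or $\gcd(e,M)=1$.

**Theorem 1.** *Let $e$ be admissible, and put $\alpha=\min(e,M/e)$ and $\beta=\max(e,M/e)$. For every fixed $n\ge1$, as $s\to\infty$ through odd integers,*

$$\boxed{\ \frac{\beta}{\beta-1}\ \le\ \liminf\frac{E_n(s)}{s}\ \le\ \limsup\frac{E^*(s)}{s}\ \le\ \frac{\alpha}{\alpha-1}\ }$$

*In particular:*

1. *If $M$ is a square, then $E_n(s)/s$ and $E^*(s)/s$ both converge to $\sqrt M/(\sqrt M-1)$.*
2. *For every $N\notin\{1,2,4\}$ we have $\limsup E^*(s)/s\le2$.*
3. *As $N\to\infty$, one can choose $e$ so that both bounds are $1+(1+o(1))/\sqrt M$.*

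The constant can be guessed by counting. The space $\mathcal P_d$ has dimension about $d^2/2$, and $I_d$ has about $M(d-s)^2/2$ generators. These numbers meet at $d=s\sqrt M/(\sqrt M-1)$. The count proves that $\liminf E^*(s)/s\ge\sqrt M/(\sqrt M-1)$ for every $N$.

Counting does not show that a prescribed operator can be discretized, and it gives no upper bound. In fact the upper bound depends on the spacing of the pixels. On an $s\times s$ grid of Gauss–Hermite nodes, the quadrature weights are rotation invariant to order $2s-1$, whatever $N$ is.

| $N$ | $M$ | $e$ | lower bound for $E_n/s$ | $\sqrt M/(\sqrt M-1)$ | upper bound for $E^*/s$ |
|---|---|---|---|---|---|
| 8 | 4 | 2 | **2** | **2** | **2** |
| 3, 6, 12 | 6 | 3 | 3/2 | 1.690 | 2 |
| 16 | 8 | 3 | 3/2 | 1.547 | 8/5 |
| 5, 10, 20 | 10 | 3 | 10/7 | 1.462 | 3/2 |
| 32 | 16 | 4 | **4/3** | **4/3** | **4/3** |

*Table 1: The bounds of Theorem 1, for fixed $n$ and $s\to\infty$.*

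### 2.4 Accuracy and equivariance

We now let the number of prescribed moments grow with the kernel. For $0<\nu<1$, let $\kappa^-(\nu)$ and $\kappa^+(\nu)$ be the lower and upper limits of $E_{\lceil\nu s\rceil}(s)/s$ as $s\to\infty$.

**Theorem 2.**

1. *If $M$ is a square, then $\kappa^-(\nu)\ge\frac{\sqrt M}{\sqrt M-1}-\frac{\nu}{\sqrt M}$. For $N=8$ this reads $\kappa^-(\nu)\ge 2-\nu/2$.*
2. *For every $N\notin\{1,2,4\}$ we have $\kappa^-(\nu)\ge1+\frac2M$ and $\lim_{\nu\to1}\kappa^+(\nu)\le1+\frac{2}{M-1}$.*
3. *For fixed $\nu$ and $N\to\infty$,*

$$\boxed{\ \kappa^\pm(\nu)=1+(1+o(1))\sqrt{\frac{1-\nu^2}{M}}\ }$$

For large $N$, the accuracy $n$ and the rescaled gain $\sqrt M(d-s)$ therefore lie on a quarter circle of radius $s$. Close to full accuracy, a gain of about $2s/M$ remains.

### 2.5 The dimension of the solution space

Let $\chi_d$, $\chi_{\rm in}$ and $\chi_{\rm out}$ be the characters of $\mathcal P_d$, $\rho_{\rm in}$ and $\rho_{\rm out}$. Let $\chi$ be the character of the signed permutation action of $G$ on the $M$ polynomials $P(\ell_j)$.

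**Theorem 3.** *Let $\beta$ be as in Theorem 1 and let $\kappa<\beta/(\beta-1)$. For all sufficiently large $s$ and all $d\le\kappa s$, the pixel kernels that are steerable to order $d$, modulo those that vanish on $\mathcal P_d$, form a space of dimension*

$$\frac1{|G|}\sum_{g\in G}\big(\chi_d(g)-\chi_{d-s}(g)\chi(g)\big)\,\chi_{\rm in}(g)\,\chi_{\rm out}(g).$$

For a scalar input, a regular output and $d\ge s$, the dimension is $\binom{d+2}2-M\binom{d-s+2}2$. When $M$ is a square, Theorems 1 and 3 together cover all orders outside a window of width $o(s)$.

## 3 Examples

The theorems are asymptotic, but for $\mathrm D_8$ the gain is already visible at the kernel size $5\times5$ used in [2].

**Scalar fields.** The $\mathrm D_4$-invariant polynomials are generated by $|x|^2$ and $c(x)=\operatorname{Re}(x_1+\mathrm ix_2)^4$. A rotation by $45^\circ$ changes the sign of $c$. A $\mathrm D_4$-symmetric scalar kernel is thus $\mathrm D_8$-steerable to order $d$ exactly when it annihilates $|x|^{2i}c^l$ for odd $l$ and $2i+4l\le d$. The kernel

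$$\frac1{1800}\begin{bmatrix}-1&64&84&64&-1\\64&224&384&224&64\\84&384&-3276&384&84\\64&224&384&224&64\\-1&64&84&64&-1\end{bmatrix}$$

agrees with the Laplacian on $\mathcal P_3$. It is steerable to order $11$, because

$$1536-3584\cdot2^i+5376\cdot4^i-3584\cdot5^i+256\cdot8^i=0\qquad(i=0,1,2,3).$$

The central difference Laplacian of the same size has order $5$.

For general $s$, order $2s+1$ imposes at most $(R+1)^2/2$ conditions on $R(R+3)/2$ non-central weights, so a nonzero solution exists for $R\ge2$. Since $\mathcal P_{2s-2}$ restricts onto all functions on $\Gamma$, this solution responds to more than the central pixel. Hence $E^*(s)\ge2s+1$ for $N=8$ and every odd $s\ge5$.

**Quotient fields.** Consider four output channels that are permuted like the two axes and the two diagonals. Apply the stencil $(14,64,-156,64,14)$ along each axis and $(1,56,-114,56,1)$ along each diagonal. Measured in arc length, both stencils have moments $0,240,576,1920$ in degrees $0,2,4,6$, and their odd moments vanish. The layer is therefore $\mathrm D_8$-steerable to order $7$.

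## 4 Conclusions

For the finite groups of steerable CNNs, a pixel kernel can be equivariant to a much higher order than it is accurate. Eight orientations allow a factor of two. No other non-grid rotation group allows more, and depth and nonlinearities do not help at a fixed field of view.

Two questions remain open. When $M$ is not a square we have only bounds, and we have not shown that $E^*(s)/s$ converges. Our results also concern orders and do not control the size of the weights. Jenner and Weiler [4] found that a good asymptotic bound need not give a small error on real images, so the practical value of these kernels has still to be tested.

---

# Appendix

## A Equivariance on the pixel grid

Let $K\subset\mathcal P_d$ consist of the polynomials that vanish on $\Gamma$. Division by $P(x_1)$ and $P(x_2)$ does not raise degrees and leaves a remainder of degree less than $s$ in each variable. Such a remainder vanishes on $\Gamma$ only if it is zero. Hence

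$$K=\mathcal P_{d-s}P(x_1)+\mathcal P_{d-s}P(x_2).$$

Up to sign, the functions $x_1\circ g$ and $x_2\circ g$ are exactly the $\ell_j$. Since $P$ is odd, $I_d=\sum_{g\in G}K\circ g$.

**Kernels.** A linear map on $\mathcal P_d$ is the moment map of a pixel kernel if and only if it vanishes on $K$. If it satisfies (1), its null space is $G$-invariant. It then vanishes on $K$ if and only if it vanishes on $I_d$.

Suppose that $n\le d$ and $I_d\cap\mathcal P_n=0$. Since $G$ is finite, $\mathcal P_n$ has an invariant complement in $\mathcal P_d$ that contains $I_d$. Any solution of (1) on $\mathcal P_n$ extends by zero to this complement and gives the required pixel kernel. If $I_d\cap\mathcal P_n\neq0$, the Taylor map from scalar fields to fields of type $\mathcal P_n$ has no such extension.

**Networks.** Let $F$ be equivariant to order $d$, let $f$ have degree at most $d$, and let $f'$ have components in $K\circ g$. Then $g\cdot f'$ vanishes on $\Gamma$, so

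$$\rho_{\rm out}(g)F((f+f')|_\Gamma)=F((g\cdot f)|_\Gamma)=\rho_{\rm out}(g)F(f|_\Gamma).$$

Repeating this for each $g$ shows that adding a field with components in $I_d$ does not change the output. For $d>E^*(s)$ we may add $f(0)-f$.

Finally, if $I_d=\{u\in\mathcal P_d:u(0)=0\}$ for one $d\ge1$, multiplication by $\mathcal P_1$ gives the same for $d+1$. For every $1\le d\le E^*(s)$, the projection $\mathcal P_d\to\mathcal P_d/I_d$ is therefore a kernel of order $d$ that responds to more than $f(0)$.

## B Derivations of the bounds

We first replace the grid by a model whose size does not grow with $s$ (B.1) and compute its rank (B.2). We then transfer independence (B.3) and spanning (B.4, B.5) back to the grid. Section B.6 collects the theorems.

### B.1 Conventions and reduction modulo a prime

Ranks do not change under complexification. We use $w=x_1+\mathrm ix_2$ and $\bar w=x_1-\mathrm ix_2$ as independent variables, and set $\zeta=\exp(\mathrm i\pi/M)$ and $\mathcal O=\mathbb Z[\zeta,\frac12]$.

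Fix distinct odd positive integers $a,b$ that are coprime to each other and to $M$. Put

$$\delta=\frac{a+b}2,\qquad e=\max(a,\delta),\qquad z_j=\zeta^{2j},\qquad\lambda_j=\zeta^{bj}w+\zeta^{-bj}\bar w\qquad(0\le j<M).$$

Then $\gcd(a,\delta)=1$. Up to sign and order, the $\lambda_j/2$ are the $\ell_j$.

Let $q$ be odd and let $p$ be a prime with

$$pb\equiv a\pmod{2M}. \tag{2}$$

Choose a homomorphism $\mathcal O\to\mathbb F:=\overline{\mathbb F}_p$. The image of $\zeta$ has order $2M$. For $s=pq$, the roots of $P$ cover each residue class modulo $p$ exactly $q$ times, so $P(\tau)$ reduces to $(\tau^p-\tau)^q$. Thus $2^qP(\lambda_j/2)$ reduces to

$$G_j=(\lambda_j^p-\lambda_j)^q=L_j^q\big|_{A=w^p,\ B=\bar w^p},\qquad L_j=\zeta^{aj}A+\zeta^{-aj}B-\lambda_j .$$

Our model treats $A$ and $B$ as new variables. Let $\mathcal Q_m$ be the polynomials of degree at most $m$ in $A,B$. For $\mu\ge1$, $m=q+\mu-1$ and $0\le\mu_0\le m$, define

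$$T:\mathcal Q_{\mu_0-1}\oplus\mathcal Q_{\mu-1}^{\,M}\to\mathcal Q_m,\qquad(u_*,(u_j))\mapsto u_*+\sum_ju_jL_j^q .$$

In monomial bases, $T$ is a matrix over $\mathcal O[w,\bar w]$ that does not depend on $p$.

We use three standard facts.

- Vectors over $\mathcal O$ that are independent, or spanning, after reduction to $\mathbb F$ are so over $\mathbb C$. Conversely, a fixed nonzero minor stays nonzero for all large $p$.
- Consecutive primes in a fixed reduced residue class have ratio tending to $1$, by the prime number theorem for arithmetic progressions [14].
- For odd $s'\le s$, the polynomial $P$ for $s'$ divides the one for $s$. Each summand of $I_d$ therefore shrinks as $s$ grows, and $E^*(s)$ is nondecreasing.

### B.2 Multiple points on a monomial curve

Write $H(x,y)=ax+\max(\delta-a,0)\min(x,y)$.

**Lemma 4.** *Over the field $\mathbb C(w,\bar w)$:*

1. *If $\mu_0=0$ and $m<\mu\min(e,M/e)$, then $T$ is surjective.*
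2. *Put $x_t=m-et$ and $y_t=m-\mu_0-at$. If $x_t\ge0$, $y_t\ge a$ and $H(x_t,y_t)\ge M(\mu-t)+2e^2$ for $0\le t<\mu$, then $T$ is injective.*

*Proof.* It suffices to find full rank at the specialization $(w,\bar w)=(-1,0)$. There $L_j$ is a nonzero multiple of $z_j^aA+B+z_j^\delta$.

To a linear functional $\varphi$ on $\mathcal Q_m$ assign the polynomial $F(X,Y)=\varphi\big((XA+B+Y)^m\big)$. This is a bijection onto the polynomials of degree at most $m$. The functional vanishes on $\mathcal Q_{\mu_0-1}$ exactly when $\deg_YF\le m-\mu_0$.

The derivative $\partial_X^i\partial_Y^lF$ is a nonzero multiple of $\varphi(A^i(XA+B+Y)^{m-i-l})$. Prescribing $\varphi$ on $\mathcal Q_{\mu-1}L_j^q$ is thus the same as prescribing the derivatives of $F$ of order less than $\mu$ at

$$v_j=(z_j^a,z_j^\delta).$$

These are $M$ distinct smooth points of the irreducible curve $\Phi=Y^a-X^\delta=0$. The curve has degree $e$ and is parametrized by $(z^a,z^\delta)$, with $z$ a local coordinate at each $v_j$.

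*Part 1.* Suppose that $F\ne0$ has multiplicity at least $\mu$ at every $v_j$. Write $F=\Phi^tF'$ with $\Phi\nmid F'$. Then $F'(z^a,z^\delta)$ is nonzero, has degree at most $e(m-et)$, and vanishes to order at least $\mu-t$ at each $z_j$. Hence

$$m\ge et+\tfrac Me\max(\mu-t,0)\ge\mu\min(e,M/e),$$

a contradiction. So no nonzero functional vanishes on the image of $T$.

*Part 2.* It suffices to interpolate arbitrary derivatives of order less than $\mu$ at the $v_j$ by some $F$ with $\deg F\le m$ and $\deg_YF\le m-\mu_0$.

Let $x\ge0$ and $y\ge a$. We claim that each integer $\sigma\in[e^2,H(x,y)-e^2]$ equals $ai+\delta l$ for some integers $i,l\ge0$ with $i+l\le x$ and $l\le y$. Integrality of $i$ fixes the class of $l$ modulo $a$.

- If $\delta<a$, take $0\le l<a$. Then $i\ge0$ and $i+l\le\sigma/a+a\le x$.
- If $\delta>a$, take the largest $l\le\min(\sigma/\delta,y)$ in the class. Then $i,l\ge0$. Since $H(x,y)=\min(\delta x,\,ax+(\delta-a)y)$,
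$$a(i+l)=\sigma-(\delta-a)l\le\max\big(a\sigma/\delta,\ \sigma-(\delta-a)y\big)+a(\delta-a)\le ax .$$

This proves the claim. The polynomials $F_t$ with $\deg F_t\le x_t$ and $\deg_YF_t\le y_t$ therefore restrict on the curve to a space that contains $M(\mu-t)$ consecutive powers of $z$. By Hermite interpolation, the first $\mu-t$ Taylor coefficients of $F_t(z^a,z^\delta)$ can be prescribed at all $z_j$.

Now take $F=\sum_{t<\mu}\Phi^tF_t$, which meets both degree bounds. Extend $z$ to a function near $v_j$ and expand in the local coordinates $(z-z_j,\Phi)$. The term $\Phi^tF_t$ adds $F_t(z^a,z^\delta)$ to the coefficient of $\Phi^t$ and does not affect lower powers of $\Phi$. Choosing $F_0,F_1,\dots$ in turn gives the interpolation. ∎

### B.3 Derivation of the lower bound

**Proposition 5.** *Let $\nu\ge0$, $\varepsilon>0$ and $\kappa=1+\varepsilon$ satisfy*

$$\kappa>e\varepsilon,\qquad\kappa-\nu>a\varepsilon,\qquad H(\kappa,\kappa-\nu)>M\varepsilon. \tag{3}$$

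*For all large odd $s$, all $n\le\nu s$ and all $d\le\kappa s$, the sum $\mathcal P_n+\sum_j\mathcal P_{d-s}P(\ell_j)$ is direct.*

*Proof.* **The model.** Choose $\nu'>\nu$ and $\varepsilon'>\varepsilon$ that still satisfy (3), with $\kappa'=1+\varepsilon'$. The function

$$t\mapsto H(\kappa'-et,\ \kappa'-\nu'-at)-M(\varepsilon'-t)$$

is concave. By (3) it is positive at $t=0$ and $t=\varepsilon'$, so it has a positive minimum between them. Both arguments of $H$ are also positive on this interval.

Take $q$ large and odd, $\mu=\lfloor\varepsilon'q\rfloor$ and $\mu_0=\lfloor\nu'q\rfloor$. Since $H$ is homogeneous and Lipschitz, Lemma 4(2) applies. We also have $m/q>\kappa$ and $(\mu_0-1)/q>\nu$. Fix these numbers. For all large $p$ satisfying (2), the map $T$ is injective over $\mathbb F[w,\bar w]$.

**The size $s=pq$.** Suppose that there is a nontrivial relation

$$u_*+\sum_ju_jG_j=0\quad\text{in }\mathbb F[w,\bar w],\qquad\deg u_*\le p(\mu_0-1),\quad\deg u_j\le p(\mu-1). \tag{4}$$

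Multiply it by all polynomials of degree less than $p$. This gives a space of relations of dimension $p(p+1)/2$, with $\deg u_*<p\mu_0$ and $\deg u_j<p\mu$.

Call a monomial *safe* if both of its exponents have remainder less than $p-q$ modulo $p$. The $M+1$ multipliers together involve at most $2qp(\mu_0^2+M\mu^2)$ unsafe monomials. This number is linear in $p$. For large $p$, some nontrivial relation therefore uses only safe monomials.

In its multipliers, replace $w^{pi+i'}\bar w^{pl+l'}$ by $A^iB^lw^{i'}\bar w^{l'}$, where $0\le i',l'<p-q$. This yields a nonzero vector in the domain of $T$. Its image has degree less than $p$ in each of $w$ and $\bar w$, and vanishes under the substitution $A=w^p$, $B=\bar w^p$. The substitution is injective on such polynomials. So the image is zero, which contradicts the injectivity of $T$.

Thus (4) is impossible. Passing to $\mathbb C$, the sum is direct for $s=pq$, $n\le p(\mu_0-1)$ and $d\le pm$.

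**General $s$.** Take the largest prime $p\le s/q$ that satisfies (2). Then $p=(1-o(1))s/q$, so $pm\ge\kappa s$ and $p(\mu_0-1)\ge\nu s$ for large $s$. The summands for $s$ are contained in those for $pq$. ∎

### B.4 Descent to the central pixel

Reduction modulo $p$ will only show that every image is equivalent to one of bounded degree. The following lemma, in characteristic zero, removes what is left.

**Lemma 6.** *Let $d_0\ge s$ and $d_0>c$. If $\mathcal P_{d_0}=\mathcal P_c+I_{d_0}$, then $E^*(s)\le d_0+2c$.*

*Proof.* The $P(\ell_j)$ generate the ideal $\mathfrak m$ of the origin. Indeed, the quotient by $P(x_1)$ and $P(x_2)$ is the ring of functions on $\Gamma$, so it is enough to find the common zeros in $\Gamma$. Such a zero stays in $\mathbb Z^2$ after a rotation by $\pi/M$. Since $\zeta\notin\mathbb Q(\mathrm i)$, it is the origin.

Let $\mathfrak a\subset\mathfrak m$ be the ideal generated by $V=I_{d_0+1}\cap\mathcal P_{c+1}$. We claim that $f-r\in\mathfrak a$ whenever $r\in\mathcal P_c$ and $f-r\in I_{d_0}$. This is clear for $\deg f\le c$. Otherwise write $f=f(0)+x_1f_1+x_2f_2$ with $\deg f_i<\deg f$. Choose $r_i\in\mathcal P_c$ with $f_i-r_i\in I_{d_0}$. By induction $f_i-r_i\in\mathfrak a$, and

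$$(f-r)-x_1(f_1-r_1)-x_2(f_2-r_2)\in V .$$

This proves the claim. Taking $f=P(\ell_j)$ and $r=0$ gives $\mathfrak a=\mathfrak m$.

The space $V$ contains polynomials $g_i\in x_i^{c+1}+\mathcal P_c$ for $i=1,2$. Their leading monomials in a graded order are coprime, so they form a Gröbner basis of $(g_1,g_2)$ [15].

Write $f\in\mathfrak m\cap\mathcal P_c$ as a combination of elements of $V$. Reduce each multiplier modulo $(g_1,g_2)$ to degree at most $2c$. The difference between $f$ and the reduced combination lies in $(g_1,g_2)$ and has degree at most $3c+1$. Division writes it in terms of $g_1,g_2$ with multipliers of degree at most $2c$. Hence $\mathfrak m\cap\mathcal P_c\subset I_{d_0+2c+1}$.

Finally, multiplication by $\mathcal P_1$ and induction give $\mathcal P_d=\mathcal P_c+I_d$ for all $d\ge d_0$. So $I_d=\mathfrak m\cap\mathcal P_d$ for all $d>d_0+2c$. ∎

### B.5 Derivation of the upper bound

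Let $e$ be admissible and $\alpha=\min(e,M/e)>1$. Choose

$$(a,b)=(1,2e-1)\ \text{ if } e^2=M\text{ or }2e=M,\qquad(a,b)=(e,1)\ \text{ if }\gcd(e,M)=1. \tag{5}$$

These pairs meet the conditions of B.1, with $\max(a,\delta)=e$. Fix an odd $q$, and put $\mu=\lceil q/(\alpha-1)\rceil$ and $\mu_0=0$. Then $m<\alpha\mu$. Let $p>m$ be a large prime satisfying (2). Over $\mathbb F$, write $J_d=\sum_j\mathcal P_{d-pq}G_j$.

**Away from finitely many lines.** By Lemma 4(1), $T$ has a nonzero minor $\Theta(w,\bar w)$ of size $\dim\mathcal Q_m$. Since the $L_j$ are linear forms in the four variables, $\Theta$ is homogeneous. Its degree $r$ does not depend on $p$. Cramer's rule gives

$$\Theta A^iB^l=\sum_ju_jL_j^q\qquad(i+l\le m).$$

Each $u_j$ has degree at most $m-q$ in $A,B$. By taking homogeneous parts we may assume that its total degree is at most $r+m-q$. After the substitution $A=w^p$, $B=\bar w^p$, its degree is at most $r+p(m-q)$. Thus $\Theta w^{pi}\bar w^{pl}\in J_{pm+r}$.

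Every monomial of degree at most $p(m+2)$ is such a $w^{pi}\bar w^{pl}$ times a monomial of degree at most $2p$. Therefore

$$\Theta\,\mathcal P_{d_0-r}\subset J_{d_0},\qquad d_0=p(m+2)+r. \tag{6}$$

**On a line.** Consider a line $(w,\bar w)=\tau(\omega,\bar\omega)$ with $(\omega,\bar\omega)\in\mathbb F^2\setminus\{0\}$. On it, $G_j=(\gamma_j^p\tau^p-\gamma_j\tau)^q$, where

$$\gamma_j=\zeta^{bj}\omega+\zeta^{-bj}\bar\omega,\qquad\gamma_j^p=\zeta^{aj}\omega^p+\zeta^{-aj}\bar\omega^p .$$

We claim that at least $\alpha$ of the vectors $(\gamma_j^p,\gamma_j)$ are nonzero and pairwise non-proportional.

A nontrivial linear equation for this vector, multiplied by $\zeta^{\max(a,b)j}$, is a nontrivial polynomial equation of degree at most $\max(a,b)$ in $z_j$. Each line through $0$ in $\mathbb F^2$ thus contains the vector for at most $\max(a,b)$ indices $j$. If $\gcd(e,M)=1$, this gives at least $M/e\ge\alpha$ directions. If $2e=M$, then $\max(a,b)=M-1$, and it gives at least $2=\alpha$ directions.

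It remains to treat $e^2=M$ with $e>2$. Then $\eta=\zeta^{2e}$ has order $e$. For $j\equiv j_0\pmod e$ we have

$$\begin{pmatrix}\gamma_j^p\\ \gamma_j\end{pmatrix}=\begin{pmatrix}\omega^p&\bar\omega^p\\ \eta^{-j_0}\bar\omega&\eta^{j_0}\omega\end{pmatrix}\begin{pmatrix}\zeta^j\\ \zeta^{-j}\end{pmatrix}.$$

The determinant is $\eta^{j_0}\omega^{p+1}-\eta^{-j_0}\bar\omega^{p+1}$. Since $\eta^2\ne1$, it is nonzero for $j_0=0$ or $j_0=1$. That residue class gives $e=\alpha$ directions, and the claim follows.

The $q$-th powers of the corresponding linear forms generate all binary forms of degree $m$. This is the duality of B.2 with one variable fewer, valid because $p>m$. A functional that annihilates their multiples corresponds to a binary form of degree $m<\alpha\mu$ with at least $\alpha$ zeros of multiplicity $\mu$, and so it is zero.

Substitute $(\tau^p,\tau)$ for the two variables. Each power $\tau^{m+(p-1)i}$ with $0\le i\le m$ is then the restriction of an element of $J_{pm}$. Multiplying by powers of $\tau$, we obtain all of $\tau^m,\dots,\tau^d$ from $J_d$ once $d\ge p(m+1)$. For every nonzero linear form $\ell$ over $\mathbb F$ we conclude that

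$$\mathcal P_d=\mathcal P_m+\ell\,\mathcal P_{d-1}+J_d\qquad(d\ge p(m+1)). \tag{7}$$

**Conclusion.** For large $p$, the reduction of $\Theta$ is nonzero, so it is a product of $r$ linear forms. Apply (7) once for each factor and then use (6):

$$\mathcal P_{d_0}=\mathcal P_{m+r}+\Theta\,\mathcal P_{d_0-r}+J_{d_0}=\mathcal P_{m+r}+J_{d_0}.$$

Spanning passes to $\mathbb C$. Lemma 6 with $c=m+r$ now gives $E^*(pq)\le p(m+2)+2m+3r$.

For general $s$, take the smallest prime $p\ge s/q$ that satisfies (2). Since $E^*(s)\le E^*(pq)$, we obtain $\limsup E^*(s)/s\le(m+2)/q$. As $q\to\infty$, the right side tends to $\alpha/(\alpha-1)$. ∎

### B.6 Proofs of the theorems

**Theorem 1.** The upper bound is B.5. For the pairs (5) and $\nu=0$, we have $H(\kappa,\kappa)=e\kappa$, so (3) says exactly that $\varepsilon<1/(\beta-1)$. The inequalities are strict and thus also hold for some $\nu>0$. Proposition 5 gives the lower bound for each fixed $n$.

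Parts 1 and 2 follow with $e=\sqrt M$ and $e=M/2$. For part 3, note that $M$ has at most two prime factors larger than $M^{1/3}$. By the prime number theorem there is a prime $e\nmid M$ with $e\sim\sqrt M$. ∎

**Theorem 2.** For part 1, take $(a,b)=(1,2\sqrt M-1)$. Since $0<\nu<1$, condition (3) reduces to $\varepsilon<1/(\sqrt M-1)-\nu/\sqrt M$.

The upper bounds in parts 2 and 3 use one observation. Suppose that $\varepsilon$ satisfies (3) with $0$ in place of $\nu$. For $d=\lfloor\kappa s\rfloor$, Proposition 5 gives $\dim I_d\sim M\varepsilon^2s^2/2$. Comparing the dimensions of $I_d$, $\mathcal P_{\lceil\nu s\rceil}$ and $\mathcal P_d$ shows that

$$\nu^2+M\varepsilon^2>(1+\varepsilon)^2\quad\Longrightarrow\quad\kappa^+(\nu)\le1+\varepsilon. \tag{8}$$

For part 2, take $(a,b)=(1,M-1)$. For $0\le\nu<1$, condition (3) becomes $\varepsilon<2/(M-2)$ and $\varepsilon<1-\nu(1-2/M)$. The value $\varepsilon=2/M$ satisfies both. For the upper bound, take any $\varepsilon$ strictly between $2/(M-1)$ and $2/(M-2)$. It satisfies (3) at $\nu=0$, and it satisfies the premise of (8) for all $\nu$ close to $1$.

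For part 3, choose primes $a<b$ that do not divide $M$, with

$$a\sim\sqrt{M\,\frac{1-\nu}{1+\nu}},\qquad b\sim\sqrt{M\,\frac{1+\nu}{1-\nu}} .$$

Put $\varepsilon_0=\sqrt{(1-\nu^2)/M}$. Then $e\varepsilon_0\to1$, $a\varepsilon_0\to1-\nu$ and $H(1,1-\nu)\sim M\varepsilon_0$. So $\varepsilon=\theta\varepsilon_0$ satisfies (3) for each fixed $0<\theta<1$ and large $M$. This is the lower bound.

Now fix $1<\theta<1/\sqrt{1-\nu^2}$ and use the pair from the proof of Theorem 1(3). For large $M$, the value $\varepsilon=\theta\varepsilon_0$ satisfies (3) with $0$ in place of $\nu$. It also satisfies the premise of (8), because $\nu^2+\theta^2(1-\nu^2)>1$. Letting $\theta\to1$ gives the upper bound. ∎

**Theorem 3.** By Proposition 5 with the pair (5), the sum defining $I_d$ is direct in the stated range. So $I_d$ has character $\chi_{d-s}\chi$. By Appendix A, the space to be counted consists of the equivariant linear maps from $\mathcal P_d/I_d$ to $\mathbb R^{c_{\rm out}\times c_{\rm in}}$. Its dimension is the inner product of the real characters $\chi_d-\chi_{d-s}\chi$ and $\chi_{\rm in}\chi_{\rm out}$. ∎

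## References

[1] T. Cohen and M. Welling. Steerable CNNs. ICLR, 2017.

[2] M. Weiler and G. Cesa. General E(2)-equivariant steerable CNNs. NeurIPS, 2019. arXiv:1911.08251.

[3] Z. Shen, L. He, Z. Lin and J. Ma. PDO-eConvs: Partial differential operator based equivariant convolutions. ICML, 2020. arXiv:2007.10408.

[4] E. Jenner and M. Weiler. Steerable partial differential operators for equivariant neural networks. ICLR, 2022. arXiv:2106.10163.

[5] M. Sbragaglia, R. Benzi, L. Biferale, S. Succi, K. Sugiyama and F. Toschi. Generalized lattice Boltzmann method with multirange pseudopotential. Phys. Rev. E 75, 2007.

[6] H. Chen, I. Goldhirsch and S. Orszag. Discrete rotational symmetry, moment isotropy, and high order lattice Boltzmann models. arXiv:0709.1464.

[7] M. Lulli, L. Biferale, G. Falcucci, M. Sbragaglia and X. Shan. Structure and isotropy of lattice pressure tensors for multi-range potentials. arXiv:2009.12522.

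[8] R. Fröberg. An inequality for Hilbert series of graded algebras. Math. Scand. 56, 1985.

[9] D. Anick. Thin algebras of embedding dimension three. J. Algebra 100, 1986.

[10] J. Emsalem and A. Iarrobino. Inverse system of a symbolic power, I. J. Algebra 174, 1995.

[11] M. Nagata. On the 14-th problem of Hilbert. Amer. J. Math. 81, 1959.

[12] B. Harbourne. Seshadri constants and very ample divisors on algebraic surfaces. J. Reine Angew. Math. 559, 2003.

[13] S. D. Cutkosky and K. Kurano. Asymptotic regularity of powers of ideals of points in a weighted projective plane. Kyoto J. Math. 51, 2011.

[14] H. Davenport. *Multiplicative Number Theory*. Springer.

[15] D. Cox, J. Little and D. O'Shea. *Ideals, Varieties, and Algorithms*. Springer.
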